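# Trust-Region Learning for Contract Design under Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who pays an agent according to observed outcomes changes the distribution of those outcomes. In general, learning a near-optimal contract from this feedback takes a number of rounds exponential in the number $m$ of outcomes. Dütting, Feldman and Talgam-Cohen ask whether this barrier can be avoided under the monotone likelihood ratio property (MLRP).

We answer the question for a single agent with arbitrarily many actions. Our algorithm, Decoupled Contract Search (DCS), evaluates the principal's known payoff on reweighted samples from earlier contracts. It spends new deployments only on the effect of the agent's response. Under MLRP it finds an $\epsilon$-optimal bounded contract in $m^6\,2^{O(1/\epsilon^2)}$ rounds, which is polynomial in $m$ at every fixed accuracy.

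The exponent $1/\epsilon^2$ is optimal: $2^{\Omega(\min\{m,1/\epsilon^2\})}$ rounds are necessary, already with five actions. When $m$ lies between $C\log T$ and $T^{1/8}$, the minimax regret over $T$ rounds is therefore $\Theta(T/\sqrt{\log T})$. We also show that stochastic dominance cannot replace MLRP, and that unbounded payments do not permit a fully polynomial learner.

## 1 Introduction

In hidden-action contract design, a principal posts a payment $w_j$ for each outcome $j$. An agent then takes a costly action that the principal cannot see. If $q(w)$ is the resulting outcome distribution and $r$ is the reward vector, the principal earns
$$u(w)=\langle r-w,\;q(w)\rangle .$$
A principal who does not know the agent must optimize $u$ from sampled outcomes. The function $u$ is nonconcave and discontinuous, and Zhu et al. [14] proved that the number of rounds required is exponential in the number of outcomes.

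One way around this bound is to restrict the agent. Chen et al. [4] obtain a polynomial bound by combining first-order stochastic dominance (FOSD) with a diminishing-returns condition (CDFP), which ties the outcome distributions to the costs. MLRP says only that a higher outcome is stronger evidence of a costlier action. It places no convexity condition on the costs, and optimal contracts under MLRP need not even be monotone [8]. Dütting, Feldman and Talgam-Cohen [6] list the following problem as open:

*Can the exponential lower bound for learning contracts be circumvented under MLRP?*

Our approach comes from the work of Du, Xie and Dong [5] on performative prediction. They split the objective into a known loss, which can be evaluated at many decisions on one sample, and a response effect, which requires new deployments. For contracts, the corresponding decoupled utility is
$$R(w,p)=\langle r-w,\;p\rangle ,$$
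where $p$ is a frozen outcome distribution. We use $R$ to define a trust region of contracts and run gradient steps on the response effect inside it. If $p$ is within $O(\epsilon^2)$ of the distribution induced by an optimal contract, this finds a contract that is globally $O(\epsilon)$-optimal. MLRP then lets us build a sufficient list of frozen distributions from the responses already seen.

The contributions are the following.

- Under MLRP, $m^6\,2^{O(1/\epsilon^2)}$ rounds suffice, for any number of actions.
- Under MLRP, $2^{\Omega(\min\{m,1/\epsilon^2\})}$ rounds are necessary. Under FOSD alone, $2^{\Omega(m)}$ rounds are necessary at constant accuracy.
- For fixed $m$ and small $\epsilon$, the complexity under MLRP remains $\epsilon^{-\Theta(m)}$, even if the learner may offer unbounded payments.

MLRP thus removes the exponential dependence on $m$ at every fixed accuracy, but it does not give a bound polynomial in both $m$ and $1/\epsilon$.

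## 2 Related work

Table 1 lists the closest guarantees. Without structural assumptions, the regret exponent for fixed $m$ was determined by Ai, Simchi-Levi and Zhong [1]. The polynomial bounds in [2, 4] require few actions or diminishing returns. Appendix A gives more detail and credits the techniques we use.

**Table 1.** Rounds needed to learn an $\epsilon$-optimal bounded contract.

| Work | Assumption | Rounds |
|---|---|---|
| [1, 14] | None | $\epsilon^{-\Theta(m)}$ |
| [2] | Constant number of actions (see Appendix A.1) | $\mathrm{poly}(m,1/\epsilon)$ |
| [4] | FOSD and CDFP | $\mathrm{poly}(m,1/\epsilon)$ |
| Theorem 1, Proposition 2 | MLRP | at most $m^6\,2^{O(1/\epsilon^2)}$ |
| Theorem 2 | MLRP | at least $2^{\Omega(\min\{m,1/\epsilon^2\})}$ |
| Proposition 3 | FOSD, constant $\epsilon$ | at least $2^{\Omega(m)}$ |
| Theorem 3 | MLRP, unbounded payments, small $\epsilon$ | at least $\epsilon^{-\Omega(m)}$ |

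## 3 Problem Setup

**Objective.** The outcomes are $0,1,\dots,m$, with known rewards $r\in[0,1]^{m+1}$. A contract is a vector $w\in[0,1]^{m+1}$. The agent has finitely many actions, indexed in order of cost. Action $a$ has cost $c_a$ and outcome distribution $q^a$.

Given $w$, the agent maximizes $\langle w,q^a\rangle-c_a$ and breaks ties by a fixed rule. We write $q(w)$ for the chosen distribution and $\mathrm{OPT}=\sup_w u(w)$. A contract is $\epsilon$-optimal if $u(w)\ge\mathrm{OPT}-\epsilon$.

Adding the agent's optimality conditions at two contracts cancels the costs and gives
$$\langle w-w',\;q(w)-q(w')\rangle\ge0. \tag{1}$$

**Deployment and sampling.** In each round the learner posts a contract $w$ and observes one independent outcome drawn from $q(w)$. It does not know the actions, their costs or their number. The regret over $T$ rounds is $T\cdot\mathrm{OPT}-\mathbb E\sum_t u(w_t)$.

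**Problem scope: monotone likelihood ratios.** Write $p\preceq p'$ if
$$p_j\,p'_i\le p_i\,p'_j\qquad\text{for all } i\le j .$$
For positive vectors, this says that $p'_j/p_j$ is nondecreasing in $j$.

**Assumption 1 (MLRP).** If $a\le a'$, then $q^a\preceq q^{a'}$.

The weaker condition FOSD requires only that every tail probability $q^a(\ge l)$ be nondecreasing in $a$.

For a set $J$ of outcomes, let $\langle x,y\rangle_J=\sum_{j\in J}x_jy_j$ and $\|x\|_J=\sum_{j\in J}|x_j|$. The letter $C$ denotes an absolute constant.

## 4 Decoupled Contract Search

Fix $\epsilon\in(0,1)$ and set
$$\alpha=1/\lceil 28/\epsilon\rceil,\qquad \delta=\alpha^2 .$$
To *deploy* $w$ means to post it for $n_{\mathrm b}$ rounds and form the empirical distribution $\tilde q$. DCS keeps a store $\mathcal S$ of these estimates. It adds a new estimate when its $\ell_1$ distance from every stored vector exceeds $3\delta$.

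### 4.1 Local approximation

For any vector $\hat q$,
$$u(w)=\underbrace{R(w,\hat q)}_{\text{utility on a frozen distribution}}+\underbrace{\langle r-w,\;q(w)-\hat q\rangle}_{\text{response effect}} . \tag{2}$$
The first term can be computed for every $w$ without a deployment. We build $\hat q$ by reweighting stored estimates.

**Monotone weights.** Let $\tilde p\in\mathcal S$. For $i=0,\dots,1/\delta$, let $E_i$ be the largest suffix of $\{0,\dots,m\}$, possibly empty, with $\tilde p(E_i)\le i\delta$. Define
$$\mathcal F^{\uparrow}(\tilde p)=\Big\{\delta\sum_i n_i\mathbf 1_{E_i}\;:\;n_i\in\mathbb Z_{\ge0},\ \sum_i n_i=4/\delta\Big\}.$$
Define $\mathcal F^{\downarrow}(\tilde p)$ in the same way with prefixes. Counting either the coefficients $n_i$ or the function values shows that each family has at most
$$M=\min\{2^{5/\delta},\ (4/\delta+1)^{m+1}\}$$
members.

**Candidates.** A candidate is specified by

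- two stored vectors $\tilde p^-,\tilde p^+\in\mathcal S$, possibly equal;
- cut points $-1\le j_-<j_+\le m+1$;
- weights $f^-\in\mathcal F^\uparrow(\tilde p^-)$ and $f^+\in\mathcal F^\downarrow(\tilde p^+)$.

Its *gap* is $I=\{j:j_-<j<j_+\}$, and $J$ denotes the remaining outcomes. Its frozen vector is
$$\hat q_j=\begin{cases}f^-_j\tilde p^-_j,& j\le j_-,\\ 0,& j\in I,\\ f^+_j\tilde p^+_j,& j\ge j_+.\end{cases}$$
Candidates with $\|\hat q\|_1>2$ are discarded. The gap stands for outcomes that the target action produces much more often than any action seen so far. DCS offers the maximum payment on these outcomes and does not model their probabilities.

### 4.2 Trust-Region Updates

For a candidate and a level $v\in\delta\mathbb Z\cap[-2,2]$, the trust region is
$$\mathcal T=\{w\in[0,1]^{m+1}:\ w_j=1\text{ for }j\in I,\ \ R(w,\hat q)\ge v\}.$$
Membership in $\mathcal T$ controls the first term of (2), and deployments control the second. Starting at any $w_1\in\mathcal T$, a *run* performs $K=9(m+1)/\delta^2$ steps
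$$w_{t+1}=\mathrm{Proj}_{\mathcal T}\Big(w_t-\tfrac{\delta}{9}\,(\tilde q_t-\hat q)_J\Big). \tag{3}$$
Here $\tilde q_t$ is the estimate obtained by deploying $w_t$. The subscript $J$ sets the coordinates in $I$ to zero, and the projection is Euclidean.

### 4.3 DCS

**Sampling and parameter choices.** For a failure probability $\beta\in(0,1)$, set
$$Q=1+(2m/\delta+1)^2(m+2)^2M^2(4/\delta+1)K,\qquad n_{\mathrm b}=\big\lceil 2\delta^{-2}\log(2^{m+1}Q/\beta)\big\rceil .$$

**Algorithm 1 (DCS).**

1. Deploy $w=0$ and store its estimate.
2. While some pair of a candidate and a level is untried, and fewer than $Q$ deployments have been made:
   - choose such a pair and mark it as tried;
   - if its trust region is nonempty, perform the run (3), updating $\mathcal S$ after each deployment.
3. Return the deployed contract with the largest empirical utility $\langle r-w,\tilde q\rangle$.

Each addition to the store creates new candidates for step 2.

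## 5 Convergence results

Throughout this section Assumption 1 holds, and the tie-breaking rule is arbitrary. We show that the search ends, that one candidate describes the target well enough, and that its run succeeds. Proofs are in Appendices B and C.

### 5.1 Estimator Accuracy

**Definition 1 (Accurate execution).** An execution is accurate if $\|\tilde q-q(w)\|_1\le\delta$ at every deployment.

**Lemma 1 (Termination).** The execution is accurate with probability at least $1-\beta$. In that case $|\mathcal S|\le2m/\delta+1$, and every candidate of the final store is tried at every level.

**Lemma 2 (A sufficient candidate).** Suppose the execution is accurate. Let $w^*$ be any contract and let $q^*=q(w^*)$. Some candidate of the final store satisfies
$$\|\hat q-q^*\|_J\le18\delta \tag{4}$$
and, for every deployed contract $w$,
$$\sum_{j\in I}\big(q_j(w)-\tfrac12q^*_j\big)_+\le5\delta . \tag{5}$$

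The lemma applies even if the agent never plays $q^*$ during the execution.

### 5.2 High-Probability Convergence

**Proposition 1 (Progress in one trust region).** Suppose a candidate satisfies (4). There is a level $v$ whose trust region is nonempty and has the following property. If the estimates in its run are accurate and the iterates satisfy (5), then
$$\frac1K\sum_{t=1}^Ku(w_t)\ge u(w^*)-26\alpha-42\delta .$$

The proof uses only (1) about the agent. In particular, it needs no continuity of $q(\cdot)$.

**Theorem 1 (High-probability convergence).** With probability at least $1-\beta$, DCS returns an $\epsilon$-optimal contract.

### 5.3 Sample complexity

**Proposition 2 (Number of rounds).** DCS uses at most
$$m^6\,\log(2/\beta)\,\exp\!\big(C\min\{\epsilon^{-2},\ m\log(2/\epsilon)\}\big)$$
rounds.

**Accuracy dependence.** An error $\delta$ in the frozen distribution costs $O(\sqrt\delta)$ in utility. Covering bounded monotone weights to accuracy $\delta$ takes $2^{O(1/\delta)}$ functions. Together these give the exponent $\epsilon^{-2}$, which the next section shows to be unavoidable.

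## 6 Lower bounds

Our instances follow the usual conventions. Rewards are nondecreasing, and there is a free action that always yields outcome $0$. Ties are broken in the principal's favor and then toward the cheaper action.

Say that a learner *fails* if every contract it posts or returns has utility below $\mathrm{OPT}-\epsilon$. The following bounds hold even if each round reveals $q(w)$ exactly. Proofs are in Appendix D.

**Theorem 2 (The exponent is optimal).** Let $k=\lfloor\min\{m,10^{-6}\epsilon^{-2}\}/4\rfloor\ge1$. There is a distribution over MLRP instances with five actions on which every $N$-round learner fails with probability at least $1-(N+1)e^{-k/72}$.

**Proposition 3 (Stochastic dominance is insufficient).** With FOSD in place of MLRP, the same conclusion holds for $\epsilon=1/512$ and $k=\lfloor m/4\rfloor\ge1$.

Theorem 2 uses the cap on payments. The next result does not.

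**Theorem 3 (High accuracy and unbounded payments).** Let $m\ge4$ and $\epsilon\le2^{-14}m^{-3}$. There is a distribution over MLRP instances on which every $N$-round learner fails with probability at least
$$1-(N+1)\,(2^{14}m^3\epsilon)^{(m-3)/4}.$$
This holds even if the learner may post and return arbitrary nonnegative contracts.

**Corollary 1 (Regret).** Under MLRP:

1. If $T$ is sufficiently large and $C\log T\le m\le T^{1/8}$, the minimax regret is $\Theta(T/\sqrt{\log T})$.
2. For every $m\ge4$, the minimax regret is $\Omega(m^{-3}\,T^{1-4/(m-3)})$.

Under FOSD alone, Proposition 3 gives linear regret throughout the range in part 1.

## 7 Conclusion

Under MLRP, contracts are learnable at any fixed accuracy with polynomial dependence on the number of outcomes. For $m\ge\epsilon^{-2}$, the sample complexity is $2^{\Theta(1/\epsilon^2)}$ up to a factor polynomial in $m$. For $4\le m\le\epsilon^{-1/4}$ and small $\epsilon$, it is $\epsilon^{-\Theta(m)}$. Between these ranges, the exponents in our bounds differ by a factor $O(\log(1/\epsilon))$.

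We have not optimized the factor $m^6$ or the constants. The upper bound concerns a single agent, because the aggregate responses of a mixed population need not be ordered by likelihood ratio.

# Appendix

## A Background

### A.1 Related Work

Ho, Slivkins and Vaughan [9] introduced the bandit formulation of contract design. Zhu et al. [14] proved upper and lower regret bounds of the form $T^{1-\Theta(1/m)}$. Ai et al. [1] closed the gap for fixed $m$, obtaining $\tilde\Theta(T^{(m+1)/(m+2)})$ in our indexing.

Bacchiocchi et al. [2] give bounds polynomial in $m$ for a constant number of actions. Since Theorem 2 uses five actions, a guarantee of that kind must allow exploratory payments above the cap that defines the benchmark. Theorem 3, which uses more actions, also applies to such learners.

The decoupled risk originates with Perdomo et al. [12]. Jagadeesan et al. [10] use it for global optimization when the response is Lipschitz. As noted in [14], that assumption fails for contracts.

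### A.2 Relation to Existing Methods

From Du et al. [5] we take the decomposition (2) and the separate treatment of its two terms. Their method uses finite differences and a ratio test to reach a stationary point of a smooth risk. Our objective is discontinuous, so our trust region is a superlevel set of the known term, and inequality (1) certifies progress.

Several other ingredients have precedents.

- Inequality (1) is the classical revealed-preference inequality and is central to [1].
- Gradient steps that steer an agent toward a target response appear in [13]. Our regret calculation is that of [15].
- Moving a contract slightly toward $r$ to absorb incentive errors appears in [7, 14].
- Clustering estimated outcome distributions is used in [2].
- Approximating monotone densities by step functions is classical [3].
- The lower bounds hide one profitable action among options of nearly equal value, as in [11, 14]. The new requirement is that all actions lie on one likelihood-ratio chain.

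## B Estimator Construction

### B.1 Proof of Lemma 1

For probability vectors, $\|\tilde q-q\|_1=2\max_E(\tilde q(E)-q(E))$. By Hoeffding's inequality and a union bound over $E$, a deployment is inaccurate with conditional probability at most
$$2^{m+1}e^{-n_{\mathrm b}\delta^2/2}\le\beta/Q .$$
There are at most $Q$ deployments, which proves the first claim.

Suppose $p\preceq p'$. Summing the defining inequality over $i<l\le j$ gives $p(\ge l)\le p'(\ge l)$. With $\mu(p)=\sum_jjp_j\in[0,m]$, it follows that
$$\|p'-p\|_1\le2\sum_{l=1}^m\big(p'(\ge l)-p(\ge l)\big)=2\big(\mu(p')-\mu(p)\big).$$
In an accurate execution, the true distributions behind two stored estimates are more than $\delta$ apart. Their means therefore differ by more than $\delta/2$, so $|\mathcal S|\le2m/\delta+1$.

There are at most $(m+2)^2$ pairs of cut points, $M^2$ pairs of weights and $4/\delta+1$ levels. Hence at most $(Q-1)/K$ pairs of a candidate and a level ever arise, and the budget allows all of them to be tried. ∎

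### B.2 The shape of an unobserved action

**Lemma 3.** Let $\mathcal P$ be a nonempty set of the agent's distributions, and let $q^*$ be any one of the agent's distributions. There exist $p^-,p^+\in\mathcal P$, cut points $-1\le j_-<j_+\le m+1$, a nondecreasing $\phi^-$ and a nonincreasing $\phi^+$, both with values in $[0,4]$, such that

1. $q^*_j=\phi^-_jp^-_j$ for $j\le j_-$;
2. $q^*_j=\phi^+_jp^+_j$ for $j\ge j_+$;
3. $p_j\le q^*_j/2$ for all $p\in\mathcal P$ and $j_-<j<j_+$.

*Proof.* Let $\mathcal P^-$ consist of the members of $\mathcal P$ whose action index is at most that of $q^*$. Let $\mathcal P^+$ consist of the others.

Let $j_-$ be the largest $j$ such that $p_j>q^*_j/2$ for some $p\in\mathcal P^-$. If there is no such $j$, put $j_-=-1$, and claim 1 is vacuous. Otherwise fix such a $p$ for $j_-$, and let $p^-$ be the member of $\mathcal P^-$ with the highest index. Then $p\preceq p^-\preceq q^*$ and $p\preceq q^*$.

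We show that $q^*_j\le4p^-_j$ for every $j\le j_-$. Since $p\preceq q^*$, we have $p_{j_-}q^*_j\le p_jq^*_{j_-}$, and so $q^*_j\le2p_j$. This proves the bound when $p_j\le2p^-_j$.

Suppose instead that $p_j>2p^-_j$. For $i\le j$, the inequality $p_jp^-_i\le p_ip^-_j$ gives $p^-_i\le p_i/2$. Hence $p^-(>j)\ge1/2$. For $i>j$ we have $p^-_iq^*_j\le p^-_jq^*_i$. Summing over these $i$ gives $q^*_j\le2p^-_j$, so the bound holds in this case too.

Now set
$$\phi^-_j=\max\{q^*_i/p^-_i:\ i\le\min(j,j_-),\ p^-_i>0\},$$
with the empty maximum equal to $0$. This function is nondecreasing and bounded by $4$. The ratio $q^*/p^-$ is nondecreasing on the support of $p^-$. Moreover $q^*_j=0$ whenever $j\le j_-$ and $p^-_j=0$. Claim 1 follows.

Let $j'$ be the smallest $j$ such that $p_j>q^*_j/2$ for some $p\in\mathcal P^+$, or $m+1$ if there is none. Reversing the orders of both outcomes and actions gives $p^+$ and $\phi^+$ with $q^*_j=\phi^+_jp^+_j$ for $j\ge j'$. Put $j_+=\max(j',j_-+1)$. Claim 2 holds, and claim 3 follows from the definitions of $j_-$ and $j'$. ∎

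### B.3 Proof of Lemma 2

We first approximate a nondecreasing function $\phi$ with values in $[0,4]$. The function
$$\delta\sum_{l=1}^{4/\delta}\mathbf 1\{\phi\ge l\delta\}$$
is within $\delta$ of $\phi$ everywhere. Each set $E=\{\phi\ge l\delta\}$ is a suffix. For $i=\lceil\tilde p(E)/\delta\rceil$ we have $E\subseteq E_i$ and $\tilde p(E_i\setminus E)\le\delta$. Replacing each such $E$ by the corresponding $E_i$ gives $f\in\mathcal F^\uparrow(\tilde p)$ with
$$\sum_j\tilde p_j|f_j-\phi_j|\le\delta+4\delta=5\delta .$$
If $\|\tilde p-p\|_1\le\delta$, then
$$\sum_j|f_j\tilde p_j-\phi_jp_j|\le9\delta . \tag{6}$$
The same argument applies to nonincreasing functions.

Apply Lemma 3 to the true distributions behind the final store. Using (6) on each side of the gap gives (4). In particular $\|\hat q\|_1\le1+18\delta\le2$, so this candidate is not discarded.

Every deployed estimate is within $3\delta$ of a stored estimate. Hence every deployed $q(w)$ is within $5\delta$ of some $p\in\mathcal P$. Claim 3 of Lemma 3 now gives (5). ∎

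## C Proofs for Convergence

### C.1 Proof of Proposition 1

Write $x_t=r-w_t$, $x^*=r-w^*$ and $q_t=q(w_t)$. Define a comparison contract by
$$\bar w=(1-\alpha)w^*+\alpha r\ \text{ on }J,\qquad \bar w=1\ \text{ on }I .$$
Then $R(\bar w,\hat q)=(1-\alpha)\langle x^*,\hat q\rangle_J\in[-2,2]$. Let $v$ be this number rounded down to a multiple of $\delta$, so that $\bar w\in\mathcal T$.

Define
$$A=\frac1K\sum_t\langle x_t,q_t-q^*\rangle_J,\qquad A^*=\frac1K\sum_t\langle x^*,q_t-q^*\rangle_J,\qquad S=\langle\mathbf 1-w^*,q^*\rangle_I\ge0 .$$
The average utility splits as
$$\frac1K\sum_tu(w_t)=\frac1K\sum_t\langle x_t,q^*\rangle_J+A+\frac1K\sum_t\langle r-\mathbf 1,q_t\rangle_I . \tag{7}$$

**Frozen term.** By (4) and $w_t\in\mathcal T$,
$$\langle x_t,q^*\rangle_J\ge v-18\delta\ge(1-\alpha)\langle x^*,q^*\rangle_J-37\delta\ge\langle x^*,q^*\rangle_J-\alpha-37\delta . \tag{8}$$

**Response effect.** Let $\lambda=\delta/9$. We have $\|(\tilde q_t-\hat q)_J\|_2\le3$, and projection is nonexpansive. Therefore
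$$\|w_{t+1}-\bar w\|_2^2\le\|w_t-\bar w\|_2^2-2\lambda\langle w_t-\bar w,\tilde q_t-\hat q\rangle_J+9\lambda^2 .$$
Summing over $t$ gives
$$\frac1K\sum_t\langle w_t-\bar w,\tilde q_t-\hat q\rangle_J\le\frac{m+1}{2\lambda K}+\frac{9\lambda}{2}=\delta .$$
Replacing $\tilde q_t$ by $q_t$ and $\hat q$ by $q^*$ changes the left side by at most $19\delta$. On $J$ we have $w_t-\bar w=(1-\alpha)x^*-x_t$. Hence
$$(1-\alpha)A^*-A\le20\delta . \tag{9}$$

Next, (1) and (5) give
$$0\le\langle x^*-x_t,q_t-q^*\rangle_J+\langle\mathbf 1-w^*,q_t-q^*\rangle_I\le\langle x^*-x_t,q_t-q^*\rangle_J-\frac S2+5\delta .$$
Averaging yields $A^*\ge A+S/2-5\delta$. Substituting this into (9) gives
$$\alpha A\ge(1-\alpha)\frac S2-25\delta .$$
Since $\alpha\le1/3$ and $\delta=\alpha^2$,
$$A\ge S-25\alpha . \tag{10}$$

**Gap.** The entries of $r-\mathbf 1$ lie in $[-1,0]$. By (5),
$$\langle r-\mathbf 1,q_t\rangle_I\ge\langle r-\mathbf 1,q^*\rangle_I-5\delta=\langle x^*,q^*\rangle_I-S-5\delta . \tag{11}$$

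Insert (8), (10) and (11) into (7). The two occurrences of $S$ cancel, leaving the lower bound $u(w^*)-26\alpha-42\delta$. ∎

### C.2 Proof of Theorem 1

Assume that the execution is accurate, and fix any contract $w^*$. Lemma 2 supplies a candidate, and Proposition 1 supplies a level. By Lemma 1 the corresponding run is performed. Some deployed contract therefore has utility at least $u(w^*)-26\alpha-42\delta$.

Every empirical utility is within $\delta$ of the true one. The returned contract thus has utility at least
$$u(w^*)-26\alpha-44\alpha^2\ge u(w^*)-28\alpha\ge u(w^*)-\epsilon .$$
Taking the supremum over $w^*$ completes the proof. ∎

### C.3 Proof of Proposition 2

We have $Q=O(m^5\delta^{-5}M^2)$ and $\log Q=O(\log m+1/\delta)$. Hence $n_{\mathrm b}=O(m\delta^{-3}\log(2/\beta))$, and the number of rounds is at most
$$Qn_{\mathrm b}=O\big(m^6\delta^{-8}M^2\log(2/\beta)\big).$$
The claim follows from $\delta=\Theta(\epsilon^2)$ and the definition of $M$. ∎

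## D Proofs for the Lower Bounds

### D.1 Common construction

Each hard instance consists of a fixed base instance and one random *hidden* action.

**Lemma 4.** Suppose that, for each fixed contract, the hidden action is a best response with probability at most $\zeta$. Then, with probability at least $1-(N+1)\zeta$, it is not a best response to any contract that an $N$-round learner posts or returns.

*Proof.* Run the learner on the base instance. Its $N+1$ contracts are independent of the hidden action, so the union bound applies to them. If the hidden action is a best response to none of them, the agent responds identically in both instances. With shared randomness, the two executions then coincide. ∎

Let $\eta=16\epsilon$. In all three results, $\eta\le1/32$. Set $r_0=0$ and $r_j=1$ for $j\ge1$. We use only the outcomes $0,\dots,d$, for an even $d\le m$, and give the others probability zero. For $1\le j\le d$, let
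$$t_j=(2j-d-1)/d .$$
Then $|t_j|<1$, $\sum_jt_j=0$ and $\sum_j|t_j|=d/2$.

Consider the actions below. The remaining mass of each is on outcome $0$, and welfare means expected reward minus cost.

| Action | Mass on $j\in\{1,\dots,d\}$ | Cost | Welfare |
|---|---|---|---|
| null | $0$ | $0$ | $0$ |
| $p$ | $3/(4d)$ | $3/8$ | $3/8$ |
| $g$ | $(7+3t_j)/(8d)$ | $1/2$ | $3/8$ |
| $z$ | $(1+\eta)g_j$ | $(1+\eta)/2+\eta^2$ | $3(1+\eta)/8-\eta^2$ |

The null action is below every distribution in the order $\preceq$, and $g\preceq z$. We use three further facts, which hold for all nonnegative contracts.

**(a)** The agent's utility is nonnegative. The principal therefore earns at most the welfare of the chosen action.

**(b)** If the agent chooses $z$, comparison with $g$ gives $\sum_{j\ge1}w_jg_j\ge1/2+\eta$. The principal then earns at most $(1+\eta)(3/8-\eta)\le3/8$.

**(c)** Let $w^\circ_j=\frac12+\frac13\mathrm{sgn}(t_j)$ for $1\le j\le d$, and $w^\circ_j=0$ otherwise. At $w^\circ$, the agent's utility is $0$ for null, $p$ and $g$, and it is $-\eta^2$ for $z$. Changing the coordinates $1,\dots,d$ by at most $1/6$ keeps the contract in $[0,1]^{m+1}$.

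Call a distribution $\pi$ on $\{0,\dots,d\}$ *nearly flat* if
$$|d\pi_j-\tfrac34|\le\tfrac1{100}\quad(1\le j\le d),\qquad|\pi_{j+1}-\pi_j|\le\tfrac1{50d^2}\quad(1\le j<d).$$

**Lemma 5.** If $\pi$ and $\pi'$ are nearly flat and $h=(z+\pi)/2$, then $\pi'\preceq h\preceq g$.

*Proof.* Consider consecutive entries on $\{1,\dots,d\}$.

- For a nearly flat vector, their ratio is at most $1+1/(30d)$.
- The entries of $g$ lie in $[1/(2d),5/(4d)]$ and increase by $3/(4d^2)$. Their ratio is at least $1+3/(5d)$.
- The entries of $h$ are at most $1.03/d$ and increase by at least $0.365/d^2$. Their ratio is at least $1+1/(3d)$.

Thus, on this range, $h/\pi'$ is increasing and $h/g=(1+\eta)/2+\pi/(2g)$ is decreasing.

At outcome $0$ we have $\pi_0,\pi'_0\in[0.24,0.26]$ and $z_0\in[0.097,0.125]$, so $h_0\in[0.168,0.193]$. Also $h_1\ge0.62/d$. Consequently
$$h_0/\pi'_0\le0.81\le h_1/\pi'_1,\qquad h_0/g_0\ge1.3\ge h_1/g_1 .\qquad∎$$

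### D.2 Proof of Theorem 2

Take $d=4k$, and use the four actions above as the base instance. Draw independent uniform signs $s_1,\dots,s_k$. Let $\sigma$ equal $s_i(1,-1,-1,1)$ on the $i$th consecutive block of four outcomes in $\{1,\dots,d\}$, and zero elsewhere. This vector is orthogonal to every sequence that is affine on $\{1,\dots,d\}$. In particular it is orthogonal to $r$, $p$, $g$ and $z$.

The hidden action is
$$h=\frac{p+z}{2}+\frac{12\eta^2}{d}\sigma,\qquad c(h)=\frac{c(p)+c(z)}2+\eta^2 .$$

**MLRP.** The choice of $k$ gives $d\le1/(2400\eta^2)$. Hence $p+24\eta^2\sigma/d$ is nearly flat, and Lemma 5 gives $p\preceq h\preceq g$. The order is transitive on vectors that are positive on $\{0,\dots,d\}$. Since $3/8<c(h)<1/2$, the costs are ordered in the same way.

**Value of the hidden action.** At $w^\circ+\sigma/6$, the base actions have the same agent utilities as at $w^\circ$. The utility of $h$ is
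$$-\eta^2/2+2\eta^2-\eta^2=\eta^2/2>0 ,$$
so the agent chooses $h$. The principal earns
$$\tfrac38+\tfrac3{16}\eta-2\eta^2\ge\tfrac38+\tfrac\eta8=\tfrac38+2\epsilon .$$
By (a) and (b), a contract that induces a base action earns at most $3/8$.

**Probability of detection.** If $h$ is a best response to $w$, its utility is at least the average of the utilities of $p$ and $z$. This requires $\langle w,\sigma\rangle\ge d/12=k/3$.

For fixed $w\in[0,1]^{m+1}$, this inner product is a sum of $k$ independent centered variables in $[-2,2]$. Hoeffding's inequality bounds the probability by $e^{-k/72}$. Lemma 4 completes the proof. ∎

### D.3 Proof of Proposition 3

Use the same construction with $\eta=1/32$ and $d=4\lfloor m/4\rfloor$. The upper bound on $d$ was needed only for MLRP, so it remains to verify FOSD.

Fix $1\le l\le d$ and put $\nu=(d-l+1)/d$. Since $\sum_{j\ge l}t_j\ge0$, we have $g(\ge l)-p(\ge l)\ge\nu/8$. Also $g(\ge l)\le5\nu/4$. Therefore
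$$h(\ge l)-p(\ge l)\ge\big(\tfrac1{16}-12\eta^2\big)\nu\ge0,$$
$$g(\ge l)-h(\ge l)\ge\big(\tfrac1{16}-\tfrac58\eta-12\eta^2\big)\nu\ge0 .$$
The actions null, $p,h,g,z$ are thus ordered by FOSD. ∎

### D.4 Proof of Theorem 3

Set
$$d=2\lfloor m/2\rfloor,\quad k=\frac d2-1,\quad\theta=\frac{\eta}{6d},\quad\kappa=\frac{\theta}{32d},\quad n=\big\lfloor(768\,d^3\eta)^{-1/2}\big\rfloor\ge1 .$$
For $1\le l\le d$, define
$$p^{(l)}_j=\frac{3}{4d}\big(1+\theta\min(j,l)\big)\qquad(1\le j\le d),$$
with the remaining mass on outcome $0$.

The base instance contains null, $g$, $z$ and the *low* actions
$$p^{i,s}=(1-s)p^{(2i)}+s\,p^{(2i+1)},\qquad c(p^{i,s})=\langle w^\circ,p^{i,s}\rangle+\kappa s^2,$$
for $1\le i\le k$ and $s\in\{0,\frac1{2n},\frac2{2n},\dots,1\}$.

Draw $(s_1,\dots,s_k)$ uniformly from the coarser grid $\{0,\frac1n,\dots,1\}^k$. The hidden action is
$$h=\frac z2+\frac1{2k}\sum_ip^{i,s_i},\qquad c(h)=\frac{c(z)}2+\frac1{2k}\sum_ic(p^{i,s_i})-\eta^2 .$$

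**MLRP.** The ratio $p^{(l+1)}_j/p^{(l)}_j$ is below $1$ at $j=0$, equals $1$ for $1\le j\le l$, and is a constant above $1$ for $l<j\le d$. Hence the $p^{(l)}$ form a chain.

Mixtures of two consecutive members are ordered by their mixing weight, because $(1-s'+s'L)/(1-s+sL)$ is nondecreasing in $L>0$ when $s'\ge s$. The low actions therefore form a chain in the lexicographic order of $(i,s)$. They and their averages are nearly flat, so Lemma 5 places $h$ above them and below $g$.

The costs of the low actions increase along this chain, because
$$\langle w^\circ,p^{(l+1)}-p^{(l)}\rangle\ge\frac{\theta}{2d}>\kappa .$$
On outcomes $1,\dots,d$ we have $p\le p^{i,s}\le(1+\eta/6)p$. The low costs thus lie in $[0.375,0.38]$, and $0.38<c(h)<1/2$. So Assumption 1 holds.

The same comparison shows that every low action has welfare in $[\frac38-\kappa,\ \frac38+\frac\eta{16}]$. By (a) and (b), a contract that induces a base action earns at most $\frac38+\frac\eta{16}$.

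**Value of the hidden action.** Put $y_1=y_d=0$ and, for $1\le i\le k$,
$$y_{2i}=-\kappa s_i^2,\qquad y_{2i+1}=\kappa(2s_i-s_i^2).$$
Let $\tau_1=\tau_{d+1}=0$, and let $\tau_l=\frac{4d}{3\theta}(y_l-y_{l-1})$ for $2\le l\le d$. Define $\xi_j=\tau_j-\tau_{j+1}$ for $1\le j\le d$, and $\xi_j=0$ otherwise. Then
$$\sum_j\xi_j=0,\qquad\sum_j\min(j,l)\,\xi_j=\frac{4d}{3\theta}y_l,\qquad|\xi_j|\le\frac{16d\kappa}{3\theta}=\frac16 .$$
Thus $\langle\xi,p^{(l)}\rangle=y_l$. Taking $l=d$ shows that $\sum_jj\xi_j=0$, so $\xi$ is orthogonal to $g$ and $z$.

At the contract $w^\circ+\xi\in[0,1]^{m+1}$, action $p^{i,s}$ gives the agent
$$(1-s)y_{2i}+s\,y_{2i+1}-\kappa s^2=-\kappa(s-s_i)^2 .$$
All base actions therefore have nonpositive utility, while $h$ has utility $\eta^2/2$. The agent chooses $h$, and the principal earns at least
$$\tfrac38+\tfrac3{16}\eta-\tfrac\kappa2>\tfrac38+\tfrac\eta{16}+\epsilon .$$

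**Probability of detection.** Fix any nonnegative contract, and let $U$ be the agent's best utility in the base instance. If $h$ is a best response, every $p^{i,s_i}$ has utility at least $U-2k\eta^2$.

Suppose two distinct coarse grid values had this property for the same $i$. Their midpoint indexes a base action. The utility of $p^{i,s}$ is an affine function of $s$ minus $\kappa s^2$, so the midpoint would have utility at least
$$U-2k\eta^2+\frac{\kappa}{4n^2}\ge U-2k\eta^2+d\eta^2>U .$$
This contradicts the definition of $U$. Hence at most one vector $(s_1,\dots,s_k)$ makes $h$ a best response, and the probability of this event is at most
$$(n+1)^{-k}\le(2^{14}m^3\epsilon)^{k/2}\le(2^{14}m^3\epsilon)^{(m-3)/4}.$$
Lemma 4 completes the proof. ∎

### D.5 Proof of Corollary 1

For the upper bound in part 1, run DCS with $\beta=1/T$ and $\epsilon=\sqrt{16C/\log T}$, where $C$ is the constant of Proposition 2. Then post the returned contract in all remaining rounds. Exploration lasts at most $T^{13/16}\log(2T)$ rounds, and the regret of any round is at most $2$. The total regret is at most
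$$2T^{13/16}\log(2T)+\epsilon T+2=O(T/\sqrt{\log T}).$$

For the lower bound in part 1, apply Theorem 2 with $k=\lceil72\log(4T)\rceil$ and $\epsilon=(4\cdot10^6k)^{-1/2}$. This is allowed when $m\ge4k$.

For part 2, apply Theorem 3 with $\epsilon=2^{-14}m^{-3}(4T)^{-4/(m-3)}$.

In both lower bounds the learner fails with probability at least $1/2$, so its expected regret is at least $\epsilon T/2$. ∎
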